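# SRTD: Split-Return Temporal Differences for Horizon-Free Advantage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped critics let an agent learn from short pieces of experience, but they can amplify approximation error by a factor that grows with the horizon or the mixing time. For values, this amplification is unavoidable. A policy update uses only advantages, which leaves three questions: does the amplification reach the advantage, what is the smallest error attainable from segments of a given length, and how much data does it take to attain it? We answer them by separating each critic into an action-centered part and a state part. The resulting method, Split-Return Temporal Differences (SRTD), trains the two parts with different returns. From on-policy segments of length $K$, its squared advantage error is at most

$$\inf_{f\in\mathcal F}\ \|A_f-A\|^2+\kappa\,\mathrm{Var}(V_f-V),$$

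where $\kappa\le 1/K$ is explicit. The bound covers discounted and average reward and needs no reversibility, mixing rate or Bellman completeness. We prove that no estimator can improve either constant. For an arbitrary class of $M$ critics and $n$ segments, the statistical remainder has order $\sqrt{\log M/(Kn)}$, which is also optimal. The same analysis shows that ordinary on-policy TD($\lambda$) does not amplify approximation error in the advantage.

## 1 Introduction

Actor–critic methods are now applied to tasks that last many thousands of steps, from locomotion to long chains of reasoning. Their critics are usually trained on much shorter segments, with the missing future replaced by the critic's own prediction. The function class rarely contains the true value function, so each update reuses the errors of earlier ones. How far these errors spread determines whether the critic can be trusted on a long task.

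Classical theory gives a pessimistic answer. The squared value error of linear TD(0) can exceed the best error in the class by a factor of order $1/(1-\gamma)$, and a mixing factor takes its place under average reward (Bertsekas, 1995; Tsitsiklis and Van Roy, 1997, 1999). Mou et al. (2023) showed that in large state spaces no estimator based on one-step samples avoids such a factor. Actor–critic theory has accordingly relied on eligibility traces that are long relative to the mixing time (Konda and Tsitsiklis, 2003). Ollivier (2018) obtained a horizon-free guarantee for the policy gradient, but only for reversible chains. Three questions remain for general chains. Does the amplification reach the advantage? What is the best accuracy attainable from segments of length $K$? How many samples does that accuracy require?

We resolve these questions with **Split-Return Temporal Differences** (SRTD). We start from an idea of Tang et al. (2026), who study reward-independent representations. They center the strictly future dynamics over the current action and exploit the orthogonality between action contrasts and state functions. We apply this decomposition to the error of a critic, one lag at a time. Whatever part of the error becomes an action contrast is removed by the next backup. The contrasts at all lags therefore share one budget, and an error that survives many backups contributes little to any of them. SRTD spreads its advantage target over the lags to use this budget optimally, and it trains the state value on the longest available return.

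The paper makes three contributions.

1. We determine the exact minimax approximation constants for on-policy advantage estimation, for every segment length and discount factor.
2. We attain these constants for arbitrary finite classes at the optimal horizon-free rate. We also give a guarantee along one trajectory, with no mixing or stationarity assumption.
3. We derive horizon-free bounds for standard critics. A TD($\lambda$) critic followed by generalized advantage estimation (GAE) has squared bias at most $1-\lambda$ times the best squared value error in its class.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider a finite MDP, a known policy $\pi$ and a discount factor $\gamma\in(0,1]$. The sizes of the state and action spaces never enter our upper bounds. Rewards may be random, with mean $r(s,a)$. Let $P$ be the transition operator on state–action pairs under $\pi$. For a function $f$ on pairs, define

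$$V_f(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad A_f=f-V_f .$$

The next action is drawn from $\pi$, so $PA_f=0$.

The action-value function solves $Q=r-\rho+\gamma PQ$. For $\gamma<1$ we set $\rho=0$. For $\gamma=1$ we assume that a solution with constant gain $\rho$ exists, as it does for every unichain policy, and we fix one. Write $V=V_Q$ and $A=A_Q$. The *span* of a function is its maximum minus its minimum.

### 2.2 Advantage Estimation from Short Segments

Let $d(s,a)=d_S(s)\pi(a|s)$ be a sampling distribution. Unmarked norms, inner products and variances of functions refer to $d$. We assume

$$\gamma^2\,dP\le\beta\,d\quad\text{entrywise, for a known }\beta\in[\gamma^2,1].\tag{1}$$

Both forms of on-policy sampling satisfy (1). A stationary distribution has $\beta=\gamma^2$, and a discounted occupancy measure has $\beta=\gamma$.

A *segment of length $K$* starts at $X_0=(S_0,a_0)\sim d$, follows $\pi$, and records

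$$(X_0,R_0,\dots,X_{K-1},R_{K-1},S_K).$$

An estimator receives independent segments and a class $\mathcal F$ of candidate critics, which need not contain $Q$. It may output any function $\widehat A$. We ask for the smallest $c_A$ and $c_V$ for which

$$\mathbb E\|\widehat A-A\|^2\le\inf_{f\in\mathcal F}\Big\{c_A\|A_f-A\|^2+c_V\mathrm{Var}(V_f-V)\Big\}+o(1)\tag{2}$$

is attainable. The remainder must vanish as the number of segments grows, uniformly over instances with a given class size and a given bound on rewards and spans.

## 3 Split-Return Temporal Differences

This section defines SRTD and proves that it solves problem (2). We begin with the inequality that relates action contrasts at different lags. We then give matching upper and lower bounds, and close with the consequences for standard critics. Proofs are in Appendix B.

**Definition and Properties of SRTD.** For a function $e$, split each of its backups into an action-centered part and a state part:

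$$(\gamma P)^ke=c_k+u_k,\qquad c_k=A_{(\gamma P)^ke},\quad u_k=V_{(\gamma P)^ke}.\tag{3}$$

In particular, $u_0=V_e$.

**Lemma 3.1 (Shared budget of action contrasts).** *For every $k\ge1$,*

$$\|c_k\|^2+\|u_k\|^2\le\beta\|u_{k-1}\|^2,\qquad \|c_k\|^2+\mathrm{Var}(u_k)\le\beta\,\mathrm{Var}(u_{k-1}).$$

*Consequently,*

$$\sum_{k=1}^K\beta^{-k}\|c_k\|^2+\beta^{-K}\mathrm{Var}(u_K)\le\mathrm{Var}(V_e).\tag{4}$$

Inequality (4) determines the weights of the method. Set

$$\kappa=\Big(\sum_{k=1}^K\beta^{-k}\Big)^{-1}\le\frac1K,\qquad w_k=\kappa\beta^{-k},$$

so that the $w_k$ sum to one. We measure critics in the seminorm

$$\|f\|_\kappa^2=\|A_f\|^2+\kappa\,\mathrm{Var}(V_f).$$

The $k$-step residual of a critic $f$ on a segment is

$$D_k(f)=f(X_0)-\sum_{j<k}\gamma^jR_j-\gamma^kV_f(S_k).$$

SRTD uses $D^A=\sum_kw_kD_k$ for the action contrast and $D^V=D_K$ for the state value. Its semi-gradient at $f$ in a direction $g$ is

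$$\Gamma_f(g)=\mathrm{Cov}\big(A_g(X_0),D^A(f)\big)+\kappa\,\mathrm{Cov}\big(V_g(S_0),D^V(f)\big).$$

The covariances remove additive constants, so the gain $\rho$ need not be known.

An *SRTD solution* is an $\hat f\in\mathcal F$ such that $\Gamma_{\hat f}(\hat f-f)\le0$ for every $f\in\mathcal F$. This is a continuous variational inequality, so it has a solution whenever $\mathcal F$ is compact and convex.

**Minimax Optimality of SRTD.**

**Theorem 3.2 (Horizon-free oracle inequality).** *For any two functions $f$ and $f_\circ$,*

$$\|A_f-A\|^2\le\|f_\circ-Q\|_\kappa^2+2\,\Gamma_f(f-f_\circ).\tag{5}$$

*Hence every SRTD solution satisfies*

$$\|A_{\hat f}-A\|^2\le\inf_{f\in\mathcal F}\Big\{\|A_f-A\|^2+\kappa\,\mathrm{Var}(V_f-V)\Big\}.$$

The value error on the right belongs to the best member of the class. The learned value $V_{\hat f}$ may be much worse, but the additional error does not enter the bound.

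**Theorem 3.3 (Optimality of both constants).** *Fix $K$, a number $n$ of segments, $\delta\in(0,1)$, and any estimator. The estimator sees the states themselves and may know $d$.*

*(a) For every $\gamma$ and $\beta\in[\gamma^2,1]$, there are an instance satisfying (1) and an $f\in\mathcal F$ with $A_f=A$ such that*
$$\mathbb E\|\widehat A-A\|^2\ge(1-\delta)\,\kappa\,\mathrm{Var}(V_f-V).$$

*(b) For the same parameters, there are an instance and an $f\in\mathcal F$ with $V_f=V$ such that*
$$\mathbb E\|\widehat A-A\|^2\ge(1-\delta)\|A_f-A\|^2.$$

*(c) For $\gamma=1$ and any $\beta>1$, there is an instance with $dP\le\beta d$ and $Q\in\mathcal F$ such that*
$$\mathbb E\|\widehat A-A\|^2\ge(1-\delta)(1-1/\beta).$$

*In every case $|\mathcal F|\le2$, and rewards, values and critics lie in $[-1,1]$. The right-hand sides are positive and do not depend on $n$.*

Together with Theorem 4.1 below, this shows that (2) is attainable **if and only if $c_A\ge1$ and $c_V\ge\kappa$**. Part (c) shows that $\beta\le1$ is the exact range in which a guarantee uniform in the discount factor is possible.

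**Consequences for Standard Critics.** Let $Tf=r-\rho+\gamma Pf$. For a probability vector $p$ on $\{1,2,\dots\}$, write $T_p=\sum_kp_kT^k$. The $K$-step return has $p_K=1$, and the $\lambda$-return has $p_k=(1-\lambda)\lambda^{k-1}$. Let $\Pi$ denote projection in $L^2(d)$ onto a closed convex class.

**Theorem 3.4 (No amplification for ordinary TD).**

*(a) Every action-value fixed point $\hat f=\Pi_{\mathcal F}T_p\hat f$ satisfies*
$$\|A_{\hat f}-A\|^2+(1-\beta)\|V_{\hat f}-V\|^2\le\inf_{f\in\mathcal F}\|f-Q\|^2 .$$

*(b) Let $\mathcal V$ be a closed convex class of state functions, and let $\hat v=\Pi_{\mathcal V}T_p\hat v$. Let $\widehat A$ be the action-centered part of $T_q\hat v$, for a second probability vector $q$. Put $W_k=\sum_{j\ge k}p_j$, and suppose that $W_k>0$ whenever $q_k>0$. Then*
$$\|\widehat A-A\|^2\le\Big(\sum_{k:\,q_k>0}\frac{q_k^2}{W_k}\Big)\inf_{v\in\mathcal V}\|v-V\|^2 .$$

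When $p$ and $q$ are both the $\lambda$-return, part (b) describes a TD($\lambda$) critic followed by GAE. The coefficient is then $1-\lambda$, however slowly the chain mixes.

## 4 Methods

Inequality (5) holds for every critic, so any update rule that keeps the semi-gradient small on average inherits the oracle inequality. We give two such rules and then apply the bound to policy gradients.

**Learning from Independent Segments.** Let $\mathcal F=\{f^1,\dots,f^M\}$ be arbitrary, with $M\ge2$. Start from weights $\alpha_{1,j}=1/M$. In round $t$, form $f_t=\sum_j\alpha_{t,j}f^j$ and draw two fresh segments. Let $\Delta$ denote the value of a quantity on the first segment minus its value on the second. Define

$$z_t(g)=\Delta A_g(X_0)\,\Delta D^A(f_t)+\kappa\,\Delta V_g(S_0)\,\Delta D^V(f_t),$$

and update

$$\alpha_{t+1,j}=\alpha_{t,j}\big(1+\eta\,z_t(f_t-f^j)\big).$$

After $n$ rounds, output $\widehat A=\frac1n\sum_tA_{f_t}$.

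**Theorem 4.1 (Finite-sample guarantee).** *Suppose that $Q$ and all members of $\mathcal F$ have span at most $B$, and that rewards lie in an interval of length $B$. Suppose also that*
$$\nu:=\sqrt{480K^3\log M/n}\le\tfrac12 .$$
*With $\eta=B^{-2}\sqrt{K\log M/(120n)}$,*

$$\mathbb E\|\widehat A-A\|^2\le(1+4\nu)\min_{f\in\mathcal F}\|f-Q\|_\kappa^2+44B^2\sqrt{\frac{\log M}{Kn}} .$$

Infinite classes can be replaced by finite covers in the sup norm. No condition on a feature covariance matrix is needed. The remainder decays more slowly than in ordinary regression, and the next theorem shows that it must.

**Theorem 4.2 (Optimality of the rate).** *Let $m=\lfloor\log_2M\rfloor\le Kn$ and $\varepsilon=\frac1{12}\sqrt{m/(Kn)}$, and let $\gamma\ge1-\varepsilon$. For any estimator that uses $n$ segments, there is an instance with stationary $d$, $B=3$, $|\mathcal F|\le M$ and $Q\in\mathcal F$ on which $\mathbb E\|\widehat A-A\|^2\ge\varepsilon$.*

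**Learning from One Trajectory.** Independent draws from $d$ may be expensive in a slowly mixing chain. We therefore also consider one trajectory, started anywhere, under average reward. Take $\gamma=1$, so that $\kappa=w_k=1/K$.

Let $f_\theta=\theta^\top\phi$ with $\|\phi(s,a)\|_2\le1$ and $\|\theta\|_2\le B$, and write $f_t=f_{\theta_t}$. Let $\hat\rho_t$ be the mean of the first $t$ rewards, with $\hat\rho_0=0$. Define

$$D_{t,k}=f_t(X_t)-\sum_{j<k}(R_{t+j}-\hat\rho_t)-V_{f_t}(S_{t+k}),$$

$$g_t=A_\phi(X_t)\,\frac1K\sum_{k=1}^KD_{t,k}+\frac1K\,V_\phi(S_t)\,D_{t,K}.$$

Set $\theta_0=\dots=\theta_{K-1}=0$. Once $S_{t+K}$ is observed, let $\theta_{t+K}$ be the projection of $\theta_{t+K-1}-\eta g_t$ onto the ball. For $K=1$ this is projected average-reward TD(0) with the next action averaged out.

**Theorem 4.3 (Guarantee without mixing).** *Suppose that $|R_t|\le B$ and $|Q|\le B$, and take $\eta=(K^3n)^{-1/2}$. For every $f=f_\theta$ with $\|\theta\|_2\le B$,*

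$$\frac1n\sum_{t<n}\mathbb E\,(A_{f_t}-A)^2(X_t)\le\frac1n\sum_{t<n}\mathbb E\Big[(A_f-A)^2(X_t)+\frac{(V_f-V)^2(S_t)}K\Big]+400B^2\sqrt{\frac{K^3}n}.$$

Errors are measured at the pairs that the trajectory visits. These are the pairs at which an online actor would use the critic.

**Policy Gradient with a Learned Critic.** Let $\psi$ be the score function of a parameterized policy, and let $F=\mathbb E_d[\psi\psi^\top]$ be its Fisher matrix. When $d$ is the policy's own discounted occupancy measure, or its stationary distribution in the ergodic average-reward case, $\mathbb E_d[\psi A]$ is the gradient of the normalized return. Let $\omega_*^\top\psi$ be the projection of $A$ onto the span of the scores.

**Corollary 4.4 (Bias of the natural gradient).** *Let $\mathcal F=\{\omega^\top\psi+v:\omega\in\Omega,\ v\in\mathcal V\}$, where $\omega_*\in\Omega$ and $\mathcal V$ consists of state functions. Every SRTD solution satisfies*

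$$\big\|\mathbb E_d[\psi A_{\hat f}]-\mathbb E_d[\psi A]\big\|_{F^\dagger}^2\le\kappa\inf_{v\in\mathcal V}\mathrm{Var}(v-V).$$

## 5 Examples

This section compares common choices of return on a family of MDPs that can be solved exactly. All entries are derived analytically.

### 5.1 Setup

The *delay cycle* has a decision state $o$ and states $(j,y)$, with a layer $1\le j\le L$ and a label $1\le y\le2N$. A balanced function $\sigma$ assigns a sign to each label. The policy is uniform on the actions $\pm1$.

At $o$, action $a$ leads to $(1,y)$, where $y$ is uniform among the labels with $\sigma(y)=a$. Elsewhere the action has no effect. The state moves from $(j,y)$ to $(j+1,y)$, and from layer $L$ back to $o$.

Regard $o$ as layer $0$. Give layer $j$ the sampling mass $d_j=d_0(\gamma^2/\beta)^j$, spread uniformly. Condition (1) holds with equality in layers $1,\dots,L$, and it holds at $o$ because $\gamma^2\le\beta$. This distribution is stationary when $\beta=\gamma^2$. It is the discounted occupancy from $o$ when $\beta=\gamma<1$.

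### 5.2 Results and Analysis

Choose numbers $v_1,\dots,v_L$ and put $v_{L+1}=0$. Assign reward $(v_j-\gamma v_{j+1})\sigma(y)$ at $(j,y)$ and zero at $o$. Then $V(o)=0$ and $V(j,y)=v_j\sigma(y)$. With the critic class $\mathcal V=\{0\}$ and advantage weights $q$,

$$\|\widehat A-A\|^2=d_0\Big(\sum_{k\le L}q_k\gamma^kv_k\Big)^2,\qquad\|V\|^2=d_0\sum_{k\le L}\beta^{-k}\gamma^{2k}v_k^2 .$$

The choice $\gamma^kv_k=q_k\beta^k$ makes the ratio of these quantities $\sum_{k\le L}q_k^2\beta^k$. Among weights supported on $\{1,\dots,K\}$, this sum has the unique minimizer $q=w$. Table 1 compares it, as $L\to\infty$, with the upper bound of Theorem 3.4(b).

**Table 1: Worst-case squared advantage bias per unit of best squared value error, at $\gamma=1$.**

| Advantage return | Critic return | Lower bound | Upper bound |
|---|---|---|---|
| $K$-step | $K$-step | $1$ | $1$ |
| $\lambda$-return | $\lambda$-return | $\frac{1-\lambda}{1+\lambda}$ | $1-\lambda$ |
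| uniform on $1,\dots,K$ (SRTD) | $K$-step | $1/K$ | $1/K$ |

Lengthening a single return does not reduce the worst-case bias, because the critic's error can be concentrated at that one lag. The improvement comes from averaging over lags.

## 6 Conclusion

We determined the optimal approximation constants for estimating advantages from on-policy segments. They are $1$ for the advantage error of the class and $\kappa\le1/K$ for its value error. The horizon-dependent amplification that limits value estimation therefore does not limit advantage estimation. SRTD attains both constants at the optimal horizon-free rate, and standard TD critics satisfy closely related bounds.

Two limitations remain. The algorithm for general classes enumerates the class, and the single-trajectory remainder is probably not optimal in $K$.

## Appendix A. Related Works and Discussion

**Action-centered operators.** Tang et al. (2026) write the advantage operator as an immediate contrast plus an action-centered delayed term. They use $PA_f=0$ to identify its spectrum, and a conditional-variance argument with the occupancy identity to bound errors under a change of policy. Lemma 3.1 iterates that argument over lags, and Corollary 4.4 uses their Fisher-norm measure of gradient error. They do not study the bias of a bootstrapped critic from a misspecified class.

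**Approximation factors for values.** Tsitsiklis and Van Roy (1997, 1999) bound the error of TD fixed points. Mou et al. (2023) and Amortila et al. (2023) determine optimal factors for value estimation. Theorem 3.4(a) refines the classical Pythagorean argument by keeping the action variance that it discards. To our knowledge, the optimal constants for advantages were not previously known for any $K$. Van Roy (2006) proves a horizon-free performance bound for on-policy fixed points under state aggregation.

**Dirichlet geometry and value differences.** Ollivier (2018) shows that for reversible chains TD descends the Dirichlet error, which controls the policy-gradient bias. His benchmark is the best Dirichlet error, so our results do not contain his. They cover every chain, with an $L^2$ benchmark. Liu and Olshevsky (2021) and Tian et al. (2023) use the Dirichlet seminorm to analyze convergence without reversibility. Cheikhi and Russo (2023) show that tabular TD estimates value differences at a rate governed by trajectory crossing times.

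**Returns and split critics.** Separate advantage and value components appear in natural actor–critic, dueling networks and direct advantage estimation (Peters and Schaal, 2008; Wang et al., 2016; Pan et al., 2022). GAE is due to Schulman et al. (2016), and Daley et al. (2024) study the variance of averaged returns. Yuan et al. (2025) found empirically that the critic benefits from a longer return than the actor. SRTD has the same structure, with weights that are minimax optimal for bias.

**Proof techniques.** The update in Theorem 4.1 is the Prod rule (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Analysis of TD along an individual sequence goes back to Schapire and Warmuth (1996). Hiding information in random labels follows Mou et al. (2023) and Foster et al. (2022). Theorem 3.3(c) is a simple instance of the off-policy amplification studied by Wang et al. (2021).

## Appendix B. Theory Proofs

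| Statement | Result | Proof |
|---|---|---|
| Lemma 3.1, Theorem 3.2 | Oracle inequality | B.2 |
| Theorem 3.3 | Optimal constants | B.3 |
| Theorem 3.4 | Standard critics | B.4 |
| Theorem 4.1 | Finite-sample bound | B.5 |
| Theorem 4.2 | Optimal rate | B.6 |
| Theorem 4.3 | One trajectory | B.7 |
| Corollary 4.4 | Gradient bias | B.8 |

### B.1 Assumptions and Basic Facts

We work under the conventions of Section 2. Because $d=d_S\pi$, every action-centered function is orthogonal to every state function, including the constants. Theorem 4.3 does not involve $d$.

**Lemma B.1.** *For any semi-inner product and any $e,e_\circ,y$,*
$$\|e\|^2-\|y\|^2\le\|e_\circ\|^2+2\langle e-e_\circ,e-y\rangle .$$

*Proof.* The right side minus the left side equals $\|e-e_\circ-y\|^2$. ∎

**Lemma B.2.** *Suppose that the data have law $\mathbb P_+$ when the target is $A$, and law $\mathbb P_-$ when it is $-A$. The average of the two mean squared errors is at least $(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-))\|A\|^2$.*

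*Proof.* Integrate $\|\widehat A-A\|^2+\|\widehat A+A\|^2\ge2\|A\|^2$ against $\min(\mathbb P_+,\mathbb P_-)$. ∎

### B.2 Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* For any function $u$, Jensen's inequality and (1) give

$$\|\gamma Pu\|^2\le\gamma^2\,\mathbb E_{dP}[u^2]\le\beta\|u\|^2 .$$

Applying this to $u-\mathbb E_du$ gives $\mathrm{Var}(\gamma Pu)\le\beta\,\mathrm{Var}(u)$.

The operator $P$ annihilates action-centered functions, so $c_k+u_k=\gamma Pu_{k-1}$. Orthogonality now yields both one-step inequalities. Multiply the second by $\beta^{-k}$ and sum over $k\le K$ to obtain (4). ∎

*Proof of Theorem 3.2.* Let $e=f-Q$ and $e_\circ=f_\circ-Q$. In the notation of (3), define

$$\mathcal Ge=\sum_{k=1}^Kw_kc_k+u_K .$$

**Step 1: Expressing the semi-gradient.** Iterating the Bellman equation gives

$$\mathbb E[D_k(f)\mid X_0]=(e-c_k-u_k)(X_0)-\rho\sum_{j<k}\gamma^j.\tag{6}$$

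Constants do not affect covariances. By orthogonality,

$$\Gamma_f(g)=\Big\langle A_g,\,A_e-\sum_kw_kc_k\Big\rangle+\kappa\,\mathrm{Cov}(V_g,V_e-u_K)=\langle g,e-\mathcal Ge\rangle_\kappa .$$

**Step 2: Bounding the backup.** Convexity, the inequality $\beta\le1$ and (4) give

$$\|\mathcal Ge\|_\kappa^2\le\sum_kw_k\|c_k\|^2+\kappa\,\mathrm{Var}(u_K)\le\kappa\Big[\sum_k\beta^{-k}\|c_k\|^2+\beta^{-K}\mathrm{Var}(u_K)\Big]\le\kappa\,\mathrm{Var}(V_e).$$

Hence $\|A_e\|^2\le\|e\|_\kappa^2-\|\mathcal Ge\|_\kappa^2$.

**Step 3: Combining the bounds.** Lemma B.1 with $y=\mathcal Ge$ gives (5). At an SRTD solution, the last term of (5) is nonpositive for every $f_\circ\in\mathcal F$. ∎

### B.3 Proof of Theorem 3.3

**Part (a).** Use the delay cycle with $L=K$. For a hidden sign $\tau$, assign reward $\tau\sigma(y)$ at $(K,y)$ and zero elsewhere. Then $\rho=0$ and

$$Q(o,a)=\tau\gamma^Ka,\qquad V(o)=0,\qquad V(j,y)=\tau\gamma^{K-j}\sigma(y).$$

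The advantage vanishes away from $o$. Let $\mathcal F=\{f_+,f_-\}$, where $f_\pm(o,a)=\pm\gamma^Ka$ and $f_\pm=0$ elsewhere. The critic $f=f_\tau$ has $A_f=A$ and $V_f=0$. Moreover,

$$\|A\|^2=d_0\gamma^{2K},\qquad\mathrm{Var}(V)=\sum_{j=1}^Kd_j\gamma^{2(K-j)}=d_0\gamma^{2K}\sum_{j=1}^K\beta^{-j}.$$

Thus $\|A\|^2=\kappa\,\mathrm{Var}(V_f-V)$. None of $A$, $d$ and $\mathcal F$ depends on $\sigma$.

Call one passage from $o$ through the layers a *lap*. Each lap carries one label, and a segment meets at most two laps. The action at $o$ and the reward in layer $K$ of the same lap are $K$ steps apart. A segment records only $K$ consecutive action–reward pairs, so it never contains both.

The data can be generated from $2n$ independent uniform labels $y_i$, by setting the action that begins lap $i$ equal to $\sigma(y_i)$. Now draw $\sigma$ uniformly among balanced functions. As $N\to\infty$, the labels are distinct with probability tending to one. The total variation distance between the law of $(y_i,\sigma(y_i))_{i\le2n}$ and that of independent labels with independent fair signs therefore tends to zero.

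Under the latter law, each sign appears in the data at most once: either as an action, or multiplied by $\tau$ as a reward. The data then have the same distribution for both values of $\tau$. For large $N$, Lemma B.2 gives average risk at least $(1-\delta)\|A\|^2$. Some pair $(\tau,\sigma)$ has at least this risk.

**Part (b).** Let every next state be uniform on $N$ states, and let $d_S$ be uniform. Let $\pi$ be uniform on $\pm1$. Set $r(s,a)=\sigma(s)a$ with independent fair signs $\sigma(s)$, and take $\mathcal F=\{0\}$. Then $V=0$, $A=r$ and $\|A\|=1$.

The data reveal at most $nK$ signs. At each remaining state, the posterior mean squared error is at least one. The average risk is therefore at least $1-nK/N$, which exceeds $1-\delta$ for large $N$.

**Part (c).** Use the delay cycle with $\gamma=1$, two labels, a known $\sigma$ and $d_j=d_0\beta^{-j}$. Then $dP\le\beta d$ and $d_0\ge1-1/\beta$. Assign reward $\tau\sigma(y)$ in layer $L$ and zero elsewhere. Let $\mathcal F$ contain the two possible action-value functions.

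The data depend on $\tau$ only if some segment starts in one of the last $K$ layers. This has probability at most $nK\beta^{K-L}$, which is below $\delta$ for large $L$. Since $\|A\|^2=d_0$, Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 3.4

**Part (a).** Let $e=\hat f-Q$ and $y=T_p\hat f-Q=\sum_kp_k(\gamma P)^ke$. For $f\in\mathcal F$, put $e_\circ=f-Q$. The projection property gives $\langle e-e_\circ,e-y\rangle\le0$. By Lemma B.1,

$$\|e\|^2-\|y\|^2\le\|e_\circ\|^2 .$$

Lemma 3.1 gives $\|(\gamma P)^ke\|^2\le\beta\|V_e\|^2$ for every $k\ge1$, so $\|y\|^2\le\beta\|V_e\|^2$. Substituting $\|e\|^2=\|A_e\|^2+\|V_e\|^2$ proves the claim.

**Part (b).** Let $e=\hat v-V$, and define $c_k,u_k$ by (3). Since $PQ=PV$,

$$T^k\hat v-Q=c_k+u_k\qquad(k\ge1).$$

Projection onto $\mathcal V$ depends only on the state part of its argument. Lemma B.1 with $y=\sum_kp_ku_k$ therefore gives, for every $v\in\mathcal V$,

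$$\|e\|^2-\|y\|^2\le\|v-V\|^2 .$$

By Lemma 3.1 and $\beta\le1$, we have $\|u_k\|^2\le\|e\|^2-\sum_{j\le k}\|c_j\|^2$. Convexity gives $\|y\|^2\le\|e\|^2-\sum_jW_j\|c_j\|^2$. Hence

$$\sum_jW_j\|c_j\|^2\le\|v-V\|^2 .$$

Finally, $\widehat A-A=\sum_kq_kc_k$, and Cauchy–Schwarz gives the stated coefficient. ∎

### B.5 Proof of Theorem 4.1

Let $f^j$ minimize $\|f-Q\|_\kappa$ over $\mathcal F$. Write $e_t=f_t-Q$, $g=f_t-f^j$ and $z_t=z_t(g)$. Both $e_t$ and $g$ have span at most $2B$. Conditionally on earlier rounds, $z_t$ has mean $2\Gamma_{f_t}(g)$.

**Step 1: Controlling the residuals.** Define

$$Z_k=\sum_{i<k}\gamma^i(R_i-\rho)+\gamma^kV(S_k)-Q(X_0).$$

Given $X_0$, this is a sum of $k$ martingale differences. Each lies conditionally in an interval of length $2B$. Thus $|Z_k|\le2kB$ and $\mathbb E[Z_k^2\mid X_0]\le kB^2$.

Up to a deterministic constant,

$$D_k(f_t)=e_t(X_0)-\gamma^kV_{e_t}(S_k)-Z_k .$$

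It follows that $|\Delta D_k|\le8KB$. Given the two initial pairs, the second moment of $\Delta D_k$ is at most

$$\big(4B+\sqrt{2K}\,B\big)^2\le30KB^2 .$$

By convexity, the same bounds hold for $\Delta D^A$ and $\Delta D^V$.

**Step 2: Controlling the score.** We have $|\Delta A_g|\le4B$ and $|\Delta V_g|\le2B$, so $|z_t|\le48KB^2$. Conditionally on earlier rounds, $\mathbb E(\Delta A_g)^2=2\|A_g\|^2$ and $\mathbb E(\Delta V_g)^2\le2B^2$. Using $\kappa\le1/K$,

$$\mathbb Ez_t^2\le120KB^2\|A_g\|^2+\frac{120B^4}K\le240KB^2\big(\|A_{e_t}\|^2+\|f^j-Q\|_\kappa^2\big)+\frac{120B^4}K .$$

**Step 3: Bounding the regret.** Note that $\nu=240\eta KB^2$. The uniform bound of Step 2 holds for every index $i$, so $|\eta z_t(f_t-f^i)|\le1/10$ and the weights stay positive. They sum to one because $z_t(\cdot)$ is linear and $\sum_i\alpha_{t,i}(f_t-f^i)=0$.

Since $\alpha_{n+1,j}\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

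$$\sum_tz_t\le\frac{\log M}\eta+\eta\sum_tz_t^2 .$$

**Step 4: Combining the bounds.** Take expectations and apply (5) in each round. With $E=\frac1n\sum_t\mathbb E\|A_{e_t}\|^2$, we obtain

$$(1-\nu)E\le(1+\nu)\|f^j-Q\|_\kappa^2+\frac{\log M}{\eta n}+\frac{120\eta B^4}K .$$

The last two terms sum to at most $22B^2\sqrt{\log M/(Kn)}$. Divide by $1-\nu\ge1/2$. Convexity gives $\mathbb E\|\widehat A-A\|^2\le E$, which completes the proof. ∎

### B.6 Proof of Theorem 4.2

The states are $(i,s)$ with $1\le i\le m$ and $s=\pm1$, and $d_S$ is uniform. One action keeps $s$ and the other flips it. The policy flips with probability $\varepsilon$. The index $i$ never changes, and $d$ is stationary.

For $\tau\in\{\pm1\}^m$, let the reward at $(i,s)$ be an independent sign with mean $\mu\tau_is$, where

$$\mu=1-\gamma+2\gamma\varepsilon\le3\varepsilon\le\tfrac14 .$$

Then $V(i,s)=\tau_is$ solves the Bellman equation with $\rho=0$, and $|Q|\le5/4$. Let $\mathcal F$ contain the $2^m$ resulting action-value functions. The advantage on component $i$ changes sign with $\tau_i$, and its squared norm is $4\gamma^2\varepsilon(1-\varepsilon)/m$.

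The law of states and actions does not depend on $\tau$. Component $i$ supplies $Kn/m$ rewards in expectation. Flipping $\tau_i$ changes each of them by a KL divergence of

$$\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2 .$$

The total divergence is at most $36\varepsilon^2Kn/m=1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

Apply Lemma B.2 to each component with the other signs fixed, and average over $\tau$. The average risk is at least

$$2\gamma^2\varepsilon(1-\varepsilon)\ge2(11/12)^3\varepsilon\ge\varepsilon .\qquad∎$$

### B.7 Proof of Theorem 4.3

Let $\mathcal H_t$ be the history up to and including $S_t$. It determines $\theta_t$ and $\hat\rho_t$. Write $e_t=f_t-Q$ and $e_\circ=f-Q$. At each state, define

$$\langle g,h\rangle_s=\mathbb E_{a\sim\pi(\cdot|s)}[A_g(s,a)A_h(s,a)]+\frac{V_g(s)V_h(s)}K .$$

**Step 1: A pointwise inequality.** As in (6),

$$\mathbb E[g_t^\top(\theta_t-\theta)\mid\mathcal H_t]=\langle e_t-e_\circ,e_t-\mathcal Ge_t\rangle_{S_t}+(\hat\rho_t-\rho)V_{f_t-f}(S_t).$$

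Since $|V_{f_t-f}|\le2B$, Lemma B.1 gives

$$\mathbb E[A_{e_t}^2(X_t)\mid\mathcal H_t]\le\|e_\circ\|_{S_t}^2+2\,\mathbb E[g_t^\top(\theta_t-\theta)\mid\mathcal H_t]+4B|\hat\rho_t-\rho|+\Xi_t,\tag{7}$$

where $\Xi_t=\|\mathcal Ge_t\|_{S_t}^2-V_{e_t}(S_t)^2/K$.

**Step 2: Bounding the regret.** We have $|D_{t,k}|\le4KB$, so $\|g_t\|_2\le12KB$. Consecutive parameters differ by at most $12\eta KB$. Projection is nonexpansive, so

$$\sum_{t<n}g_t^\top(\theta_{t+K-1}-\theta)\le\frac{B^2}{2\eta}+\frac{\eta n(12KB)^2}2 .$$

Replacing $\theta_{t+K-1}$ by $\theta_t$ adds at most $(K-1)\eta(12KB)^2$ per term. Thus

$$\sum_{t<n}g_t^\top(\theta_t-\theta)\le\frac{B^2}{2\eta}+144K^3\eta nB^2 .$$

**Step 3: Telescoping along the trajectory.** With the notation of (3), define

$$\Psi_e(s)=\frac1K\sum_{k=0}^{K-1}u_k(s)^2 .$$

Let $S'$ be the state that follows $s$ under $\pi$. Jensen's inequality gives

$$\mathbb E[u_{k-1}(S')^2\mid s]\ge\mathbb E_a\,c_k(s,a)^2+u_k(s)^2 .$$

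Averaging over $k=1,\dots,K$ and using convexity,

$$\mathbb E[\Psi_e(S')\mid s]-\Psi_e(s)\ge\frac1K\Big(\sum_{k=1}^K\mathbb E_ac_k^2+u_K^2-u_0^2\Big)(s)\ge\|\mathcal Ge\|_s^2-\frac{V_e(s)^2}K .$$

Therefore $\mathbb E\,\Xi_t\le\mathbb E[\Psi_{e_t}(S_{t+1})-\Psi_{e_t}(S_t)]$.

Since $|e_t|\le2B$, we have $0\le\Psi_{e_t}\le4B^2$ and $|\Psi_{e_{t+1}}-\Psi_{e_t}|\le48\eta KB^2$. The sum telescopes to

$$\sum_{t<n}\mathbb E\,\Xi_t\le4B^2+48\eta KB^2n .$$

**Step 4: Estimating the gain.** The quantity $t(\hat\rho_t-\rho)$ equals $V(S_0)-V(S_t)$ plus $t$ martingale differences, each with conditional variance at most $4B^2$. Hence

$$\mathbb E|\hat\rho_t-\rho|\le4B/\sqrt t\qquad(t\ge1).$$

Letting $t\to\infty$ shows that $|\rho|\le B$. It follows that $\sum_{t<n}\mathbb E|\hat\rho_t-\rho|\le9B\sqrt n$.

Sum (7) over $t$ and insert $\eta=(K^3n)^{-1/2}$. Steps 2, 3 and 4 contribute at most $289$, $52$ and $36$ times $B^2\sqrt{K^3n}$, respectively. Dividing by $n$ proves the theorem. ∎

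### B.8 Proof of Corollary 4.4

Scores are action-centered, so $A_{\hat f}$ lies in their span. Put $A_*=\omega_*^\top\psi$. By Pythagoras,

$$\|A_{\hat f}-A\|^2=\|A_{\hat f}-A_*\|^2+\|A_*-A\|^2 .$$

Apply Theorem 3.2 with the comparators $A_*+v$ and cancel $\|A_*-A\|^2$. This gives

$$\|A_{\hat f}-A_*\|^2\le\kappa\inf_{v\in\mathcal V}\mathrm{Var}(v-V).$$

For any function $h$, the quantity $\|\mathbb E_d[\psi h]\|_{F^\dagger}$ is the norm of the projection of $h$ onto the span of the scores. For $h=A_{\hat f}-A$, that projection is $A_{\hat f}-A_*$. ∎
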